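# The Price of a Fixed Size in Correlated Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A correlated sampler uses a shared random seed to turn inclusion probabilities into a set of exactly $k$ items, so that nearby inputs give nearby sets. For $k=1$ the best possible disagreement is known at every distance. For general $k$, the best known guarantee for two inputs at $\ell_1$ distance $\delta$ is an expected symmetric difference of $6\delta$. We show that the optimum is, up to a universal additive constant,
$$\omega(\delta)=\delta+\mathbb E|\Pi-\Pi'|,\qquad \Pi,\Pi'\ \text{independent Poisson}(\delta/2).$$
It therefore equals $\delta+\sqrt{2\delta/\pi}+O(1)$. The factor $2$ that is unavoidable for a single item disappears at large distances, and a fixed size costs only a square-root term. One sampler with exact marginals attains this bound at all distances and for all $n$ and $k$. Its additive error vanishes as the total variance $V=\sum_a x_a(1-x_a)$ of the inputs grows. In that limit $\omega$ is the exact optimal curve, and the sampler has the optimal stretch $2+o(1)$. The lower bound holds even for samplers with biased marginals.

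## 1 Introduction

Many learning procedures pick exactly $k$ of $n$ items with prescribed probabilities. Examples are the labels of an object in multi-label classification (Chen et al., 2017), the experts played in a round of online learning (Warmuth and Kuzmin, 2008), and an importance-weighted subsample of a data set. These probabilities are estimated from data or drift over time, and the chosen set should then change as little as possible.

For $k=1$ this is *correlated sampling*, a basic tool of replicable learning (Bun et al., 2023). Two distributions at total variation distance $t$ can be sampled from a shared seed with disagreement probability at most $2t/(1+t)$ (Broder, 1997; Kleinberg and Tardos, 2002; Holenstein, 2007), and this is optimal (Bavarian et al., 2020).

For larger $k$, work has focused on the *stretch*, the largest ratio of the expected symmetric difference to the $\ell_1$ distance $\delta$ of the inputs. It has been reduced from $O(\log n)$ (Chen et al., 2017) to $O(\log k)$ (Naor et al., 2026) and then to $6$ (Anari et al., 2026; Cesari and Colomboni, 2026). To our knowledge, the only lower bounds are the trivial bound $\delta$ and the one inherited from $k=1$. This leaves open even the leading term in the answer to the following question:

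> *How much must two $k$-subsets disagree when they are drawn with exact marginals and without communication?*

Each of the standard approaches misses one requirement. Comparing each probability with its own shared uniform variable gives disagreement $\delta$, but the size is random. Keeping the $k$ best of a list of noisy scores fixes the size, but biases the marginals. The exact samplers above are only known to be optimal within a constant factor or more.

**Contributions.** We show that the answer is the curve $\omega$. For orientation, $\omega(\delta)/\delta$ is about $1.95$, $1.67$, $1.25$ and $1.08$ at $\delta=0.1,\,1,\,10,\,100$.

1. **Threshold representation (Section 3).** We embed independent sampling in a nested family of sets and move a threshold until the size is $k$. The total bias of the marginals is $O(1)$.
2. **Exact first variation (Theorem 1).** An item that enters the set displaces another one. The law of the displaced item is nearly the same whichever item enters, so these side effects cancel for perturbations that preserve $k$.
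3. **An optimal exact sampler (Theorems 2 and 3).** A short run of a non-expansive exchange process removes the bias. The resulting sampler has disagreement at most $\omega(\delta)+C\min\{1,\delta/\sqrt{1+V}\}$.
4. **Necessity (Theorem 4).** No sampler can guarantee less than $\omega(\delta)$, at any $\delta>0$.

## 2 Setting and background

Let $1\le k<n$ and let $\Delta_{n,k}=\{x\in[0,1]^n:\sum_a x_a=k\}$ be the hypersimplex.

**Definition 1.** A *sampler* is a random map $S$ from $\Delta_{n,k}$ to the $k$-subsets of $[n]$. It is *exact* if $\mathbb P(a\in S(x))=x_a$ for all $a$ and $x$. Its *disagreement* at $(x,y)$ is $\mathbb E|S(x)\triangle S(y)|$.

We write
$$v_a=x_a(1-x_a),\qquad V=V(x)=\sum_a v_a,\qquad w_a=v_a/V .$$
For a pair $x,y$ we write $d_a=|x_a-y_a|$ and
$$\delta=\sum_a d_a,\qquad Q=\sum_a d_a(1-d_a),\qquad V_*=\min\{V(x),V(y)\}.$$
The function $V$ is concave. Since $|1-x_a-y_a|\le 1-d_a$, it satisfies $|V(x)-V(y)|\le Q\le\delta$. If all $x_a\le\frac12$, then $V\ge k/2$. The letters $C,c$ denote positive universal constants that may change from line to line.

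**The optimal disagreement.** The best guarantee that holds for all $n$ and $k$ is
$$\mathrm{OPT}(\delta,V_0)=\sup_{n,k}\ \inf_{S\text{ exact}}\ \sup\big\{\mathbb E|S(x)\triangle S(y)|:\ \|x-y\|_1\le\delta,\ V_*\ge V_0\big\}.$$
The unrestricted problem is $\mathrm{OPT}(\delta)=\mathrm{OPT}(\delta,0)$.

**The Poisson curve.** With $\Pi,\Pi'$ independent Poisson$(\delta/2)$, let
$$\omega(\delta)=2\,\mathbb E\max\{\Pi,\Pi'\}=\delta+\mathbb E|\Pi-\Pi'|=\delta+\delta e^{-\delta}\big(I_0(\delta)+I_1(\delta)\big),$$
where $I_0,I_1$ are modified Bessel functions. The function $\omega$ is continuous, increasing and at most $2\delta$. It equals $2\delta-O(\delta^2)$ near zero and $\delta+\sqrt{2\delta/\pi}+O(1)$ everywhere.

## 3 The threshold picture

Give each item $a$ a uniform variable $U_a\in(0,1)$ and a unit-intensity Poisson process $\mathcal P_a$ on $(0,\infty)\times(0,1)$, all independent. For $s\ge0$ define
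$$\begin{aligned}
B_s(x)&=\{a:\ U_a<x_a\ \text{ or }\ \mathcal P_a\text{ meets }(0,s]\times(0,x_a)\},\\
B_{-s}(x)&=\{a:\ U_a<x_a\ \text{ and }\ \mathcal P_a\text{ misses }(0,s]\times(x_a,1)\}.
\end{aligned}$$
Thus $B_0(x)$ is an independent sample. Going forward in time, an absent item joins at rate $x_a$. Going backward, a present item leaves at rate $1-x_a$. The sets increase with $s\in\mathbb R$ and with $x$.

Item $a$ therefore has an *arrival time* $T_a\in[-\infty,\infty]$. It is non-increasing in $x_a$, and it is finite exactly when $0<x_a<1$. Its distribution function is
$$G(x_a,s)=\begin{cases}1-(1-x_a)e^{-x_as},&s\ge0,\\ x_ae^{(1-x_a)s},&s\le0.\end{cases}$$

The *threshold sampler* $R(x)$ returns the $k$ earliest items. It is well defined because at most $k$ coordinates equal $1$ and at least $k$ are positive. Let $D_s=|B_s(x)|-k$, and let the *threshold* $\tau$ be the time closest to $0$ with $D_\tau=0$. Then $R(x)=B_\tau(x)$. We write $p_a(x)=\mathbb P(a\in R(x))$.

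For $0<x_a<1$, let $\tau_a$ be the $k$-th earliest arrival time among the other items, and let $\ell_a$ be the item that arrives then. For $s>0$ put
$$q_a(s)=e^{-x_as}\,\mathbb P(\tau_a>s),\qquad q_a(-s)=e^{-(1-x_a)s}\,\mathbb P(\tau_a<-s).$$

**Proposition 1 (Threshold representation).** Let $x\in\Delta_{n,k}$.

(i) If $0<x_a<1$, then $p_a-x_a=v_au_a$ with $u_a=\int_{\mathbb R}\operatorname{sign}(s)\,q_a(s)\,ds$. Otherwise $p_a=x_a$.

(ii) $p_a\le\frac32x_a$, $\ 1-p_a\le\frac32(1-x_a)$, and $\mathbb E|\tau|\le1$.

(iii) If $V\ge1$, then $\mathbb E|\tau|\le C/\sqrt V$, $\ |\mathbb E\tau|\le C/V$, and $|p_a-x_a|\le Cv_a/V$.

(iv) $\|p(x)-x\|_1\le C$.

The threshold fluctuates on the scale $V^{-1/2}$, but its mean is only $O(1/V)$. The reason is the conservation law $\sum_a p_a=k$, which forces the $w$-average of the $u_a$ to vanish.

## 4 First variation: the displaced item

The rule "keep the $k$ earliest" defines $R$ and $p$ on all of $(0,1)^n$, so we may vary one coordinate at a time. Let
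$$\gamma_a=\mathbb E\,\partial_xG(x_a,\tau_a),\qquad m_a(b)=\mathbb E\big[\partial_xG(x_a,\tau_a)\,\mathbf 1\{\ell_a=b\}\big].$$
The vector $m_a$ is non-negative and has total mass $\gamma_a$.

**Theorem 1 (First variation).**

(a) The map $p$ is continuously differentiable on $(0,1)^n$, with $\partial p/\partial x_a=\gamma_ae_a-m_a$.

(b) On $\Delta_{n,k}\cap(0,1)^n$ we have $\gamma_a\le\frac32$. If also $V\ge1$, then $|\gamma_a-1|+\|m_a-w\|_1\le C/\sqrt V$.

(c) For all $x,y\in\Delta_{n,k}$,
$$\mathbb E|R(x)\triangle R(y)|\le3\delta,\qquad \big\|(x-y)-\tfrac23\big(p(x)-p(y)\big)\big\|_1\le\delta .$$
If $V_*\ge1$, then also $\|(x-p(x))-(y-p(y))\|_1\le C\delta/\sqrt{V_*}$.

**Interpretation.** Raising $x_a$ brings $a$ into the set at rate about $1$ and displaces an item of law about $w$. A direction tangent to $\Delta_{n,k}$ has coordinate sum zero, so the multiples of $w$ cancel. The bias therefore varies slowly, and correcting it will add little disagreement.

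## 5 Global stability with exact marginals

The sets $B_s(x)$ and $R(x)$ are nested for every $s$, and likewise for $y$. Write $H_s=|B_s(x)\triangle B_s(y)|$ and $D'_s=|B_s(y)|-k$. Then, at every time $s$, random or not,
$$|R(x)\triangle R(y)|\le H_s+|D_s|+|D'_s| .\tag{1}$$
The first term compares the two inputs at a common threshold. The other two pay for moving each to its own threshold.

**Theorem 2 (Stability of the threshold sampler).** For all $x,y\in\Delta_{n,k}$, with $\tau$ the threshold of $x$:

(i) $\mathbb E|R(x)\triangle R(y)|\le\omega(\delta)+2\delta\,\mathbb E|\tau|$.

(ii) $\mathbb E|R(x)\triangle R(y)|\le\delta+\sqrt{2Q/\pi}+C$.

Part (i) is sharp when $\delta\ll\sqrt V$. For (ii) we stop at the threshold of the input with the larger variance, say $x$, and follow $D'_s-\rho D_s$ with $\rho=V(y)/V(x)$. This combination has no drift to first order, and its initial variance is exactly $\rho Q$.

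**An exchange process.** Fix $z\in\Delta_{n,k}$ and $\theta\in(0,1]$, and set $\alpha=\theta z$ and $\beta=\theta(\mathbf 1-z)$. Every $k$-set $A$ satisfies
$$\sum_{a\notin A}\alpha_a=\sum_{b\in A}\beta_b .\tag{2}$$
Give each item a fresh unit-intensity Poisson process on $(0,1]\times(0,1)$, and attach to each point independent standard exponential variables $(\zeta_b)_{b\in[n]}$. Process the points in order of time, by the following rule.

> At a point $(t,h)$ of item $a$, if $a$ is not in the current set $A$ and $h<\alpha_a$, insert $a$ and evict the $b\in A$ that minimizes $\zeta_b/\beta_b$.

By (2), some $b\in A$ has $\beta_b>0$ whenever an eviction is needed. Let $F_t(A)$ be the set at time $t$ when the process starts from $A$.

**Proposition 2 (Exchange process).** Let $A$ be a random $k$-set with marginals $p$, independent of the points.

(i) $F_t(A)$ has marginals $p^t=z+e^{-\theta t}(p-z)$.

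(ii) Almost surely, the map $F_t$ does not increase the symmetric difference of any two $k$-sets.

(iii) If $F'$ uses the same points with parameters $\alpha',\beta'$, then $\mathbb E|F_1(A)\triangle F'_1(A)|\le2\Gamma$, where
$$\Gamma=\int_0^1\sum_a\Big[(1-p^t_a)\,|\alpha_a-\alpha'_a|+p^t_a\,|\beta_a-\beta'_a|\Big]dt .$$

**The sampler.** Let $\theta_0=\log\frac32$ and let $K$ be a sufficiently large universal constant. On input $x$, put
$$\theta=\min\Big\{\theta_0,\frac K{V(x)}\Big\},\qquad z=x+\frac{x-p(x)}{e^\theta-1},\qquad S(x)=F_1(R(x)).\tag{3}$$
The target $z$ overshoots $x$ by the amount that makes the marginals reach $x$ at time $1$.

**Theorem 3 (An optimal exact sampler).** The sampler (3) is well defined and exact. For all $x,y\in\Delta_{n,k}$:

(i) $\mathbb E|S(x)\triangle S(y)|\le\delta+\sqrt{2Q/\pi}+C$.

(ii) $\mathbb E|S(x)\triangle S(y)|\le\omega(\delta)+C\delta/\sqrt{1+V_*}$.

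(iii) $\mathbb E|S(x)\triangle S(y)|\le(3+6\theta_0)\,\delta\le5.44\,\delta$.

Parts (i) and (ii) are the sharp bounds. On inputs whose coordinates are at most $\frac12$, part (ii) gives stretch $2+O(k^{-1/2})$. Part (iii) shows that the same sampler also stays below the earlier guarantee $6\delta$ everywhere.

**Corollary 1 (Replicable subset selection).** Suppose two runs of a learner produce $\hat x,\hat y\in\Delta_{n,k}$, independent of the seed, with $\mathbb E\|\hat x-\hat y\|_1\le2kt$. Then
$$\frac1k\,\mathbb E|S(\hat x)\setminus S(\hat y)|\le t+\sqrt{\frac t{\pi k}}+\frac Ck .$$

When the expected distance equals $2kt$, even runs that communicate must differ in an expected fraction $t$ of their items. The previous guarantee without communication was $6t$.

**Corollary 2 (At most $k$ items).** On $\{x\in[0,1]^n:\sum_ax_a\le k\}$ there is a random map with exact marginals whose output size is always the floor or the ceiling of $\sum_ax_a$, and whose disagreement is at most $\min\{10\delta,\ \omega(\delta)+C\}$.

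This is the formulation of Naor et al. (2026). The previous bound for it was $12\delta$ (Cesari and Colomboni, 2026).

## 6 The Poisson term is necessary

**Theorem 4 (Lower bound).** Fix $\delta,\eta>0$. Let $k$ be large enough, and then let $n$ be large enough. Let $S$ be any sampler on $\Delta_{n,k}$ such that $S(x)\subseteq\{a:x_a>0\}$ almost surely for each $x$. Then there are $x,y$ with $\|x-y\|_1\le\delta$ and $V_*\ge k/2$ such that
$$\mathbb E|S(x)\triangle S(y)|\ge\omega(\delta)-\eta .$$

The hard inputs are uniform on a random set and on a noisy copy of it. Each party selects a nearly Poisson number of items that the other party lacks, and the larger of these two numbers is a lower bound on the number of swaps. A sampler could hope to gain by making the two numbers agree. We show that if its disagreement stays bounded, they are asymptotically independent.

Every exact sampler satisfies the support condition, so Theorems 3 and 4 answer the question of Section 1.

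**Corollary 3 (The optimal curve).** For all $\delta>0$ and $V_0\ge0$,
$$\omega(\delta)\le\mathrm{OPT}(\delta,V_0)\le\omega(\delta)+C\min\Big\{1,\frac\delta{\sqrt{1+V_0}}\Big\}.$$
In particular, $\mathrm{OPT}(\delta)=\delta+\sqrt{2\delta/\pi}+O(1)$, and $\mathrm{OPT}(\delta,V_0)\to\omega(\delta)$ as $V_0\to\infty$.

## 7 Related work

**Correlated sampling.** The closest result is the stretch bound $6$ for sequential maximum-entropy sampling. Anari et al. (2026) reduced it to a covariance inequality, which Cesari and Colomboni (2026) proved. Our proof uses neither step. The padding in Corollary 2 is that of Anari et al. Theorem 4 is a counterpart for subsets of the optimality theorem of Bavarian et al. (2020), who also use uniform distributions on random sets. Its proof relies on the size-bias characterization of the Poisson law (Chen, 1975).

**Coordinated and order sampling.** Sharing the variables $U_a$ goes back to Brewer et al. (1972). Adding or deleting items to fix the size of an independent sample appears in Hájek (1964). The map $R$ is an order sampler, like sequential Poisson sampling (Ohlsson, 1998), Pareto sampling (Rosén, 1997) and Gumbel-top-$k$ sampling (Kool et al., 2019). Theorem 4 applies to all of these. The exchange process has the design of Sampford (1967) as a stationary law, a fact we do not need. Its evictions use exponential races, whose collision probability is given by Moulton and Jiang (2018).

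**Thresholds defined by a count.** Laitinen Imanov et al. (2026, Theorems 1 and 2) study the deterministic threshold of ridgeless regression. They express its motion through weights of the form $x_a(1-x_a)/V$. They also compare two spectra at a frozen threshold and charge the move of the threshold to the change in the count. We use the same weights, and inequality (1) is a pathwise form of that comparison.

## 8 Discussion and limitations

Exact marginals, a fixed size and the absence of communication can all be had for an additive cost of $\sqrt{2\delta/\pi}+O(1)$. By Theorem 4, giving up exact marginals would save at most a constant, as long as items of probability zero are never selected.

**Limitations.** (1) We do not determine the exact optimum when both $\delta$ and $V$ are bounded. In particular, our results only place the worst-case stretch between $2$ and $5.44$, and we do not know whether $\mathrm{OPT}=\omega$ identically. (2) The constants $C$ and $K$ are not computed. (3) The sampler evaluates the one-dimensional integrals in Proposition 1(i), and we assume exact arithmetic. We do not claim the running times or the submodular guarantees of Naor et al. (2026). (4) As in earlier work, the inputs must not depend on the seed.

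## References

- N. Anari, A. Haqi, E. Ma. On rounding on the hypersimplex. arXiv:2606.00996, 2026.
- M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. Rivest, M. Sudan. Optimality of correlated sampling strategies. *Theory of Computing*, 2020.
- K. Brewer, L. Early, S. Joyce. Selecting several samples from a single population. *Austral. J. Statist.*, 1972.
- A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
- M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable. *STOC*, 2023.
- T. Cesari, R. Colomboni. Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990, 2026.
- L. Chen. Poisson approximation for dependent trials. *Ann. Probab.*, 1975.
- L. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.
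- S. Chen, D. Di Castro, Z. Karnin, L. Lewin-Eytan, J. Naor, R. Schwartz. Correlated rounding of multiple uniform matroids and multi-label classification. *ICALP*, 2017.
- J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.*, 1964.
- T. Holenstein. Parallel repetition: simplifications and the no-signaling case. *STOC*, 2007.
- K. Jogdeo, S. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Ann. Math. Statist.*, 1968.
- J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
- W. Kool, H. van Hoof, M. Welling. Stochastic beams and where to find them. *ICML*, 2019.
- O. Y. Laitinen Imanov, R. I. Turhan, I. Jafarli. A transport geometry of benign overfitting. arXiv:2604.08625, 2026.
- R. Moulton, Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. *ICDM*, 2018.
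- J. Naor, N. Raju, A. Shetty, A. Srinivasan, R. Valieva, D. Wajc. Dimension-free correlated sampling for the hypersimplex. *ITCS*, 2026.
- E. Ohlsson. Sequential Poisson sampling. *J. Official Statistics*, 1998.
- B. Rosén. On sampling with probability proportional to size. *J. Statist. Plann. Inference*, 1997.
- M. Sampford. On sampling without replacement with unequal probabilities of selection. *Biometrika*, 1967.
- M. Warmuth, D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.

## A Proofs

### A.1 Elementary facts

We use the following standard results on a sum $Y$ of independent variables.

- **Bernstein.** If the summands lie in $[0,1]$, then $\mathbb P(|Y-\mathbb EY|\ge t)\le2\exp\big(-t^2/(2\operatorname{Var}Y+t)\big)$.
- **Berry–Esseen** (Chen et al., 2011, Chapters 3 and 4). If the summands lie in $[-1,1]$, then $Y$ is within Kolmogorov distance $C/\sqrt{\operatorname{Var}Y}$, and within $1$-Wasserstein distance $C$, of the Gaussian with the same mean and variance.
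- **Median** (Jogdeo and Samuels, 1968). If the summands are Bernoulli and $\mathbb EY=k$ is an integer, then $\mathbb P(Y<k)\le\frac12$ and $\mathbb P(Y>k)\le\frac12$.

**Lemma 1.** Let $(Y_a,Z_a)$ be independent pairs in $[0,1]\times[-1,1]$, with sums $Y$ and $Z$, and let $\operatorname{Var}Y\le2V$. For $0\le t\le V$ and every interval $J$ of length at most $4$,
$$\mathbb P\big(|Y-\mathbb EY|\ge t,\ Z\in J\big)\le\frac{Ce^{-ct^2/V}}{1+\sqrt{\operatorname{Var}Z}} .$$

*Proof.* If $\operatorname{Var}Z\le4$, this is Bernstein's inequality. Otherwise, since $\operatorname{Var}Z_a\le1$, the indices split into two groups that each carry at least a quarter of $\operatorname{Var}Z$. On the event in question, the $Y$-sum of some group deviates from its mean by at least $t/2$. For a given group this has probability at most $Ce^{-ct^2/V}$. Condition on that group. Berry–Esseen for the other group bounds the conditional probability of $Z\in J$ by $C/\sqrt{\operatorname{Var}Z}$. ∎

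**Reflection.** The joint law of the sets $B_s(x)$ is invariant under $x\mapsto\mathbf 1-x$, $k\mapsto n-k$, $s\mapsto-s$ and taking complements. It therefore suffices to prove time-dependent estimates for $s>0$.

For $s>0$, at $(x_a,s)$,
$$\partial_sG=v_ae^{-x_as},\qquad\partial_xG=\big(1+(1-x_a)s\big)e^{-x_as},\qquad\partial_s\partial_xG=(1-2x_a-v_as)\,e^{-x_as}.\tag{4}$$
For $0\le s\le1$ we have $x_a\le G\le x_a+v_a$ and $1-G\ge(1-x_a)/e$, so $v_a/e\le G(1-G)\le2v_a$. Hence, for $|s|\le1$,
$$\operatorname{sign}(s)\,\mathbb ED_s\ge V|s|/e,\qquad V/e\le\operatorname{Var}D_s\le2V.\tag{5}$$

Let $\mathcal E_s=\{\operatorname{sign}(s)D_s<0\}$. This is the event that $s$ lies strictly between $0$ and $\tau$. With $q(s)=\mathbb P(\mathcal E_s)$, we have $\mathbb E|\tau|=\int q(s)\,ds$ and $\mathbb E\tau=\int\operatorname{sign}(s)\,q(s)\,ds$.

### A.2 Proof of Proposition 1

*(i).* Items with $x_a=1$ are always selected and items with $x_a=0$ never are. Otherwise $a\in R(x)$ exactly when $T_a<\tau_a$, and $T_a$ is independent of $\tau_a$. Thus $p_a-x_a=\mathbb E\int_0^{\tau_a}\partial_sG(x_a,s)\,ds$. Now use (4) and reflection.

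*(ii).* For $|A|<k$ let $P(A)=\mathbb P(B_0=A)$ and $\nu(A)=\int_0^\infty\mathbb P(B_s=A)\,ds$. Put $W^+=\sum_{b\notin A}x_b$ and $W^-=\sum_{b\in A}(1-x_b)$, so that $W^+-W^-=k-|A|\ge1$.

We show $\nu(A)\le P(A)$ by induction on $|A|$. The expected number of exits from $A$ equals the expected number of entries, counting a start in $A$ as an entry. Since $x_bP(A\setminus b)=(1-x_b)P(A)$, this gives
$$W^+\nu(A)=P(A)+\sum_{b\in A}x_b\,\nu(A\setminus b)\le(1+W^-)P(A)\le W^+P(A).$$

Sum this bound over all $|A|<k$, and separately over those $A$ that omit $a$. We have $\mathbb P(a\notin B_s,\ |B_s|<k)=(1-x_a)q_a(s)$. The median bound therefore yields
$$\int_0^\infty q(s)\,ds\le\tfrac12,\qquad(1-x_a)\int_0^\infty q_a(s)\,ds\le\tfrac12 .\tag{6}$$
By (i), $p_a-x_a\le x_a/2$. The other two claims follow by reflection.

*(iii).* Let $\Phi(s)=C\exp(-cV\min\{s^2,1\}-|s|)$. We first show that
$$q(s)\le\Phi(s)\quad\text{and}\quad q_a(s)\le\Phi(s).\tag{7}$$
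For $0<s\le1$, both $\tau>s$ and $\tau_a>s$ imply $D_s\le0$. By (5) and Bernstein's inequality, this has probability at most $2e^{-cVs^2}$.

For $s\ge1$ let $N_s=(k-|B_s\setminus a|)_+$, so that $\tau_a>s$ exactly when $N_s\ge1$. While $N_s\ge1$, it drops by one at rate
$$\sum_{b\notin B_s,\ b\ne a}x_b\ \ge\ N_s-x_a\ \ge\ (1-x_a)N_s .$$
Hence $\mathbb EN_s\le e^{-(1-x_a)(s-1)}\mathbb EN_1$, and so $q_a(s)\le e^{1-s}\,\mathbb EN_1$. Moreover $N_1\le(1+|D_1-\mathbb ED_1|)\,\mathbf 1\{D_1\le0\}$, so $\mathbb EN_1\le Ce^{-cV}$ by Cauchy–Schwarz. The same argument with no item removed, and with $0$ in place of $x_a$, bounds $q(s)$. This proves (7).

Since $\int\Phi\le C/\sqrt V$, we obtain $\mathbb E|\tau|\le C/\sqrt V$.

Next we compare $u_a$ with $\mathbb E\tau$. For $0<s\le1$,
$$0\le\mathbb P(\tau_a>s)-q(s)\le\mathbb P(D_s=0)\le\Phi(s)/\sqrt V .$$
The last step is Lemma 1 with $Y=Z=|B_s|$, together with (5). Thus $|q_a(s)-q(s)|\le(|s|+V^{-1/2})\Phi(s)$ for $|s|\le1$. Integrating, and using (7) for $|s|>1$, gives $|u_a-\mathbb E\tau|\le C/V$.

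Finally, $\sum_ap_a=k$ and (i) give $\sum_aw_au_a=0$. Averaging the last bound with weights $w_a$ shows that $|\mathbb E\tau|\le C/V$. Hence $|u_a|\le C/V$.

*(iv).* For $V\ge1$ this follows from (iii). For $V<1$ we have $\|p-x\|_1\le\mathbb E|R(x)\triangle B_0(x)|=\mathbb E|D_0|\le1$. ∎

### A.3 Proof of Theorem 1

*(a).* The set $R(x)$ consists of the $k-1$ earliest items other than $a$, together with $a$ if $T_a<\tau_a$ and with $\ell_a$ otherwise. Given the other arrival times, the first case has probability $G(x_a,\tau_a)$. For $x_a$ in a compact subset of $(0,1)$, the derivative $\partial_xG$ is bounded uniformly in $s$, so we may differentiate under the expectation. The partial derivatives are continuous because the law of $T_b$ is continuous in total variation in $x_b\in(0,1)$.

*(b).* By (4) and reflection,
$$\gamma_a=1+\int_0^\infty(1-2x_a-v_as)\,q_a(s)\,ds+\int_0^\infty(2x_a-1-v_as)\,q_a(-s)\,ds .$$
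If $x_a\le\frac12$, the second integral is non-positive and the first is at most $\frac12$ by (6). The other case follows by reflection.

Now let $V\ge1$. By (4) and (7),
$$\mathbb E|\partial_xG(x_a,\tau_a)-1|\le\int(1+|s|)\Phi(s)\,ds\le C/\sqrt V .$$
It remains to show that the law of $\ell_a$ is within $C/\sqrt V$ of $w$ in $\ell_1$. In the rest of this step, $b$ ranges over items other than $a$.

Suppose $|B_0\setminus a|<k$. Then $\ell_a$ is added after at most $|D_0|$ other additions. Let $A$ be the set just before $\ell_a$ is added, and put $W=\sum_{b\notin B_0}x_b$ and $W_A=\sum_{b\notin A}x_b$. Thus $0\le W-W_A\le|D_0|$. Given $B_0$ and $A$, the law of $\ell_a$ is $x_b\mathbf 1\{b\notin A\}/W_A$. Its $\ell_1$ distance from the vector $\mu(b)=x_b\mathbf 1\{b\notin B_0\}/V$ is at most
$$\Big|1-\frac{W_A}V\Big|+\frac{W-W_A}V\le\frac{|W-V|+2|D_0|}V .$$

If $|B_0\setminus a|\ge k$, then $\ell_a$ is removed after at most $|D_0|$ other removals. The same bound holds with $\mu(b)=(1-x_b)\mathbf 1\{b\in B_0\}/V$ and $W=\sum_{b\in B_0}(1-x_b)$.

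Both versions of $W$ have mean $V-v_a$ and variance at most $V$. So the law of $\ell_a$ is within $C/\sqrt V$ of $\mathbb E\mu$. With $N=|B_0\setminus\{a,b\}|$,
$$\mathbb E\mu(b)=w_b\big[\mathbb P(N\le k-1)+\mathbb P(N\ge k-1)\big]\ge w_b .$$
Therefore the total mass by which $w$ exceeds the law of $\ell_a$ is at most $w_a+C/\sqrt V\le C/\sqrt V$. Both are probability vectors, so their $\ell_1$ distance is twice this excess.

*(c).* First let $x,y\in(0,1)^n$. Since $T_a$ is monotone in $x_a$, changing only $x_a$ to $x_a'$ changes $R$ by one swap with probability $\mathbb E|G(x'_a,\tau_a)-G(x_a,\tau_a)|$, and otherwise not at all. Approximate the segment from $x$ to $y$ by axis-parallel paths in $(0,1)^n$. By continuity of $\gamma_a$,
$$\mathbb E|R(x)\triangle R(y)|\le2\int_0^1\sum_a d_a\,\gamma_a\big(x+t(y-x)\big)\,dt\le3\delta .$$

Let $p'$ be the Jacobian of $p$. The columns $(1-\frac23\gamma_a)e_a+\frac23m_a$ of $\mathrm{Id}-\frac23p'$ are probability vectors. This matrix thus has $\ell_1$ operator norm $1$, which gives the second bound.

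For the third bound let $h=y-x$. Since $\sum_ah_a=0$,
$$h-p'h=\sum_ah_a\big[(1-\gamma_a)e_a+m_a-w\big].$$
Apply (b) along the segment, on which $V\ge V_*$ by concavity.

For boundary points, move $x$ and $y$ slightly toward $(k/n)\mathbf 1$, which does not decrease $V$, and pass to the limit. This is valid because $R$ is continuous in probability on $\Delta_{n,k}$. Indeed, the arrival times are continuous in probability in $[-\infty,\infty]$, and the $k$-th and $(k+1)$-st are almost surely distinct. ∎

### A.4 Proof of Theorem 2

Write $\underline x_a=\min\{x_a,y_a\}$ and $\overline x_a=\max\{x_a,y_a\}$.

*(i).* Let $H_s^+=|B_s(y)\setminus B_s(x)|$ and $H_s^-=|B_s(x)\setminus B_s(y)|$. Since $D_\tau=0$, we have $D'_\tau=H_\tau^+-H_\tau^-$. So (1) gives $|R(x)\triangle R(y)|\le2\max\{H^+_\tau,H^-_\tau\}$.

An item on which the two sets agree at time $0$ can disagree at time $\pm t$ only if $\mathcal P_a$ meets $(0,t]\times(\underline x_a,\overline x_a)$. The total number $\Lambda_t$ of such points is a Poisson process of rate $\delta$. It follows that
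$$|R(x)\triangle R(y)|\le2\max\{H_0^+,H_0^-\}+2\Lambda_{|\tau|}.$$
Let $\mathcal F_t$ be generated by the $U_a$ and the Poisson points up to time $t$. The sign of $\tau$ is $\mathcal F_0$-measurable and $|\tau|$ is a stopping time. Hence $\mathbb E\Lambda_{|\tau|}=\delta\,\mathbb E|\tau|$.

The variables $H_0^\pm$ are independent sums of independent Bernoulli variables, each with mean $\delta/2$. Replacing a Bernoulli summand by a Poisson variable of the same mean cannot decrease the expectation of a convex function, because at every integer such a function lies above the line through its values at $0$ and $1$. So $2\,\mathbb E\max\{H_0^+,H_0^-\}\le\omega(\delta)$.

*(ii).* By symmetry assume $V=V(x)\ge V(y)$. If $V<1$, then (1) at $s=0$ gives the bound $\delta+2$. So let $V\ge1$, and put $\rho=V(y)/V$ and $X_s=D'_s-\rho D_s$. Let $\sigma$ be $\tau$ clipped to $[-s_0,s_0]$, where $s_0=\frac1{24}$. By (1),
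$$|R(x)\triangle R(y)|\le H_\sigma+|X_\sigma|+2|D_\sigma| .\tag{8}$$

*Step 1: clipping.* We have $D_\sigma=0$ unless $\mathcal E_{s_0}$ or $\mathcal E_{-s_0}$ occurs. On $\mathcal E_s$ the signs of $D_s$ and $\mathbb ED_s$ are opposite, so $|D_s|\le|D_s-\mathbb ED_s|$. By Cauchy–Schwarz and (7), $\mathbb E|D_\sigma|\le C\sqrt Ve^{-cV}\le C$. Also $|\mathbb E\sigma-\mathbb E\tau|\le Ce^{-cV}$ by (7). Proposition 1(iii) then gives $|\mathbb E\sigma|\le C/V$.

*Step 2: drifts.* Let $\xi_a(s)$ and $\xi'_a(s)$ be the indicators of $a\in B_s(x)$ and $a\in B_s(y)$. For coefficients $g_a,g_a'\in[-1,1]$, consider $L_s=\sum_a\big(g_a\xi_a(s)+g'_a\xi'_a(s)\big)$. Its drift is
$$b_s=\begin{cases}\sum_a\big[g_ax_a(1-\xi_a(s))+g'_ay_a(1-\xi'_a(s))\big],&s>0,\\[2pt] \sum_a\big[g_a(1-x_a)\xi_a(s)+g'_a(1-y_a)\xi'_a(s)\big],&s<0.\end{cases}$$
That is, with oriented integrals, both processes $L_{\pm t}-L_0-\int_0^{\pm t}b_s\,ds$ are $\mathcal F_t$-martingales.

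Put $\bar b=\sum_a\big[g_ax_a(1-x_a)+g'_ay_a(1-y_a)\big]$, so that $|\bar b|\le2V$. For $|s|\le1$, (4) gives $|\mathbb Eb_s-\bar b|\le2V|s|$. Independence across items and (5) give $\operatorname{Var}b_s\le8V$. By Cauchy–Schwarz and (7),
$$\int_{-s_0}^{s_0}\mathbb E\big[|b_s-\bar b|\,\mathbf 1_{\mathcal E_s}\big]ds\le\int_{-s_0}^{s_0}\Big(\sqrt{8V\Phi(s)}+2V|s|\Phi(s)\Big)ds\le C.\tag{9}$$

By monotonicity in $x$, the count $H_s$ has this form, with $g'_a=-g_a=\operatorname{sign}(y_a-x_a)$. Optional stopping and Step 1 give
$$\mathbb EH_\sigma\le\delta+\bar b\,\mathbb E\sigma+C\le\delta+C .$$
Up to an additive constant, $X_s$ also has this form, with $g_a=-\rho$ and $g_a'=1$. In that case $\bar b=V(y)-\rho V=0$. From now on $b_s$ denotes the drift of $X$.

*Step 3: jumps of $X$.* A Poisson point changes $X$ by at most $1$. If it changes both $\xi_a$ and $\xi_a'$, the jump has size $1-\rho$. Let $r_s$ be the conditional rate of squared jumps as time moves away from $0$. It is a sum of independent terms in $[0,1]$, one for each item, so $\operatorname{Var}r_s\le\mathbb Er_s$. Bounding every jump by $1$ gives $\mathbb Er_s\le V+V(y)\le2V$.

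For a second bound let $0<s\le1$. There are two ways in which exactly one of $\xi_a,\xi'_a$ changes.

- Both are $0$. This has probability at most $1-\overline x_a$, and the rate is then $d_a$.
- They differ. This has probability at most $2d_a$ by (4), and the rate is then $\underline x_a$.

Since $1-\overline x_a+\underline x_a=1-d_a$, these cases contribute at most $2d_a(1-d_a)$. Joint changes contribute at most $(1-\rho)^2v_a$. As $(1-\rho)V\le Q$, we get $\mathbb Er_s\le3Q$. Negative $s$ follow by reflection. Altogether,
$$\mathbb Er_s\le\min\{3Q,2V\}\le3\sqrt{QV}.\tag{10}$$
Each item jumps at most twice between $0$ and $s$, so its squared increment is at most twice the sum of its squared jumps. By independence across items, $\operatorname{Var}(X_s-X_0)\le6Q|s|\le Q/4$ for $|s|\le s_0$.

*Step 4: the initial value.* We have $\mathbb EX_0=0$ and
$$\operatorname{Var}X_0=V(y)+\rho^2V-2\rho\operatorname{Cov}(D_0,D_0')=\rho\operatorname{Var}(D_0'-D_0)=\rho Q .$$
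Let $Z_s$ be $X_s$ plus the sum of $\lceil(1-\rho)Q\rceil$ independent uniform signs, which we include in $\mathcal F_0$. They are independent of $X_\sigma$, so $\mathbb E|X_\sigma|\le\mathbb E|Z_\sigma|$ by Jensen's inequality.

Since $Q\le\operatorname{Var}Z_0\le Q+1$, Berry–Esseen gives $\mathbb E|Z_0|\le\sqrt{2Q/\pi}+C$. By Step 3 and the triangle inequality for standard deviations, $\operatorname{Var}Z_s\ge Q/4$ for $|s|\le s_0$. Lemma 1 with $Y=|B_s(x)|$ and (5) then give
$$\mathbb P\big(\mathcal E_s,\ |Z_s|\le2\big)\le\frac{Ce^{-cVs^2}}{1+\sqrt Q}.\tag{11}$$

*Step 5: from time $0$ to time $\sigma$.* Let $\varphi(u)=|u|$ for $|u|\ge1$ and $\varphi(u)=(1+u^2)/2$ otherwise. Then $|u|\le\varphi(u)\le|u|+\frac12$ and $|\varphi'|\le1$. For $|h|\le1$,
$$\varphi(u+h)-\varphi(u)-h\varphi'(u)\le h^2\,\mathbf 1\{|u|\le2\}.$$
Dynkin's formula, applied in the direction $\operatorname{sign}(\tau)$ up to the bounded stopping time $|\sigma|$, yields
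$$\mathbb E\varphi(Z_\sigma)-\mathbb E\varphi(Z_0)\le\int_{-s_0}^{s_0}\mathbb E\Big[\big(|b_s|+r_s\mathbf 1\{|Z_s|\le2\}\big)\mathbf 1_{\mathcal E_s}\Big]ds .$$
The drift term is at most $C$ by (9). For the other term write $r_s\le|r_s-\mathbb Er_s|+\mathbb Er_s$. By Cauchy–Schwarz, (7), (10) and (11), it is at most
$$\int_{-s_0}^{s_0}\Big(\sqrt{2V\Phi(s)}+3\sqrt{QV}\,\frac{Ce^{-cVs^2}}{1+\sqrt Q}\Big)ds\le C .$$
Hence $\mathbb E|X_\sigma|\le\sqrt{2Q/\pi}+C$. Inserting this and the bounds of Steps 1 and 2 into (8) completes the proof. ∎

### A.5 Proof of Proposition 2

*(i).* An absent item $a$ enters at rate $\alpha_a$. A present item $b$ is evicted with probability proportional to $\beta_b$, so by (2) it leaves at rate exactly $\beta_b$. Thus $\frac d{dt}p_a^t=\alpha_a(1-p_a^t)-\beta_ap_a^t=\theta(z_a-p^t_a)$.

*(ii).* Two $k$-sets with symmetric difference $2j$ are joined by $j$ swaps. So it suffices to treat a single point, of item $a$ with $h<\alpha_a$, and two sets $A_0\cup\{b\}$ and $A_0\cup\{b'\}$.

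- If $a\in A_0$, neither set changes.
- If $a\in\{b,b'\}$, both results are $k$-subsets of the $(k+1)$-set $A_0\cup\{b,b'\}$.
- Otherwise both sets gain $a$. If both evict from $A_0$, they evict the same item. If not, one result is $A_0\cup\{a\}$ and the other omits at most one of its elements.

In each case the results differ by at most one swap.

*(iii).* Let $f,f'$ be the two update maps at a point, and let $A_t,A'_t$ be the states just before it. By the proof of (ii),
$$|f(A_t)\triangle f'(A'_t)|\le|f(A_t)\triangle f'(A_t)|+|A_t\triangle A'_t| .$$
The first term on the right is $0$ or $2$. We bound the rate at which it is $2$.

Exactly one of the two maps moves $A_t$ at rate $\sum_{a\notin A_t}|\alpha_a-\alpha'_a|$. Both move it at rate at most $\sum_{b\in A_t}\beta_b$, by (2). In that case, if $\beta_b,\beta'_b>0$, both evict $b$ with probability
$$\Big(\sum_{j\in A_t}\max\Big\{\frac{\beta_j}{\beta_b},\frac{\beta'_j}{\beta'_b}\Big\}\Big)^{-1}\ge\frac{\min\{\beta_b,\beta'_b\}}{\sum_{j\in A_t}\max\{\beta_j,\beta'_j\}} .$$
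So the evictions differ with probability at most $\sum_{b\in A_t}|\beta_b-\beta'_b|\big/\sum_{b\in A_t}\beta_b$. The total rate is therefore at most
$$\sum_{a\notin A_t}|\alpha_a-\alpha_a'|+\sum_{b\in A_t}|\beta_b-\beta'_b| .$$
Take expectations and integrate over $t$. ∎

### A.6 Proof of Theorem 3

*Exactness.* The coordinates of $z$ sum to $k$. They lie in $[0,1]$ exactly when $p_a\le e^\theta x_a$ and $1-p_a\le e^\theta(1-x_a)$ for all $a$. If $\theta=\theta_0$, this is Proposition 1(ii). Otherwise $\theta=K/V$ and $V\ge K\ge1$. For large $K$, Proposition 1(iii) then gives $|p_a-x_a|\le\theta v_a$, which suffices.

By Proposition 2(i), the marginals of $S(x)$ are $z+e^{-\theta}(p-z)=x$. Each $p^t$ lies on the segment from $p$ to $x$.

Let $\chi(\theta)=\theta/(e^\theta-1)$. This function takes values in $(0,1]$ and is $\frac12$-Lipschitz. The parameters in (3) are
$$\alpha=\theta x+\chi(\theta)(x-p),\qquad\beta=\theta(\mathbf 1-x)-\chi(\theta)(x-p).\tag{12}$$
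By Proposition 1(iv),
$$\sum_a\big[(1-p_a^t)x_a+p_a^t(1-x_a)\big]\le2V+\|x-p\|_1\le2V+C.\tag{13}$$

*(i).* By (12) and (13), the expected number of exchanges is
$$\int_0^1\sum_a\alpha_a(1-p_a^t)\,dt\le\theta(2V+C)+C\le2K+C .$$
Hence $\mathbb E|S(x)\triangle R(x)|$ is bounded by a universal constant, and likewise for $y$. Now apply Theorem 2(ii).

*A comparison bound.* Let $\theta',\alpha',\beta'$ be the parameters of $y$. Proposition 2(ii) and (iii), with $A=R(x)$, give
$$\mathbb E|S(x)\triangle S(y)|\le\mathbb E|R(x)\triangle R(y)|+2\Gamma.\tag{14}$$
Suppose $V_*\ge1$. By (12), $\alpha-\alpha'=(\theta-\theta')x+g$ and $\beta-\beta'=(\theta-\theta')(\mathbf 1-x)-g$, where
$$g=\theta'(x-y)+\big(\chi(\theta)-\chi(\theta')\big)\big(x-p(x)\big)+\chi(\theta')\big[(x-p(x))-(y-p(y))\big].$$
Since $1/\theta=\max\{1/\theta_0,V/K\}$, we have $|\theta-\theta'|\le\theta\theta'\delta/K\le\theta'\delta/V(x)$. Using (13), Proposition 1(iv) and Theorem 1(c),
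$$\Gamma\le|\theta-\theta'|\,(2V(x)+C)+\|g\|_1\le\big(3\theta'+C/\sqrt{V_*}\big)\,\delta,\tag{15}$$
where $C$ does not depend on $K$.

*(iii).* By concavity of $V$, the segment from $x$ to $y$ splits into at most three pieces, on each of which either $V\ge K/\theta_0$ throughout or $V\le K/\theta_0$ throughout. By the triangle inequality it suffices to treat one piece.

In the first case, combine (14) and (15) with Theorem 2(i), Proposition 1(iii) and $\omega(\delta)\le2\delta$. The disagreement is at most $(2+6\theta_0+C/\sqrt K)\delta$, with $C$ independent of $K$. This is at most $(3+6\theta_0)\delta$ for large $K$. We now fix $K$.

In the second case $\theta=\theta'=\theta_0$, so $\alpha=3\theta_0(x-\frac23p(x))$ and $\beta=\theta_0\mathbf 1-\alpha$. Theorem 1(c) gives $\Gamma=\|\alpha-\alpha'\|_1\le3\theta_0\delta$ and $\mathbb E|R(x)\triangle R(y)|\le3\delta$. By (14), the disagreement is at most $(3+6\theta_0)\delta$.

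*(ii).* For $V_*<1$ this follows from (iii). For $V_*\ge1$, (15) and $\theta'\le K/V_*$ give $\Gamma\le C\delta/\sqrt{V_*}$. Combine this with (14), Theorem 2(i) and Proposition 1(iii). ∎

### A.7 Proof of Theorem 4

Fix $\lambda\in(0,\delta/2)$ and let $\varepsilon=\lambda/k$. Let $A$ be a uniformly random subset of $[n]$. Independently, let $I$ contain each item with probability $\varepsilon$, and put $A'=A\triangle I$. Then $A'$ is also uniform and independent of $I$.

Call a deterministic map $f$ from subsets of $[n]$ to $k$-sets *admissible* if $f(B)\subseteq B$ whenever $|B|\ge k$. Let $M=\frac12|f(A)\triangle f(A')|$.

**Lemma 2.** Take any sequence $(k,n,f)$ with $k\to\infty$, $f$ admissible and $\mathbb P(|A|\le k)\le k^{-2}$. Then $\liminf2\,\mathbb EM\ge\omega(2\lambda)$.

*Proof.* We may pass to a subsequence that attains the lower limit, and assume that $\mathbb EM$ is bounded. The containments $f(B)\subseteq B$ used below hold when $|A|,|A'|>k$, an event of probability at least $1-2k^{-2}$.

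Let $X=|f(A)\cap I|$ and $X'=|f(A')\cap I|$. Each is Binomial$(k,\varepsilon)$. An item of $f(A)\cap I$ lies in $A$, hence not in $A'$, hence not in $f(A')$. The same holds with $A$ and $A'$ exchanged. Therefore
$$\mathbb EM\ge\mathbb E\max\{X,X'\}-2/k .\tag{16}$$
It remains to show that $X$ and $X'$ are asymptotically independent.

*Size biasing.* Given $(A,I)$, let $j$ be uniform on $f(A)$, and put $I^+=I\cup\{j\}$. Summing over the elements of $f(A)$ shows that, for every function $\Psi$,
$$\mathbb E[X\,\Psi(A,I)]=\lambda\,\mathbb E\,\Psi(A,I^+).\tag{17}$$
Replacing $I$ by $I^+$ turns $X$ into $X+1$ unless $j\in I$, which has probability $\varepsilon$. Since $j\in A$, it turns $A'$ into $A'\setminus j$. Since $j\notin f(A'\setminus j)$, it turns $X'$ into $|f(A'\setminus j)\cap I|$. This equals $X'$ unless $I$ meets the set
$$\partial_jf(A'):=f(A'\setminus j)\,\triangle\,f(A').$$

*This set is small.* Apply (17) with $\Psi=M$, and use $M^2\le kM$. This gives
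$$\mathbb E|f(A\triangle I^+)\triangle f(A)|=\frac2\lambda\,\mathbb E[XM]\le\frac2\lambda\sqrt{\mathbb EX^2\cdot k\,\mathbb EM}=O(\sqrt k).$$
By the triangle inequality, $\mathbb E|\partial_jf(A')|=O(\sqrt k)$.

*The noise misses it.* Let $j'=j$ if $j\in f(A')$. Otherwise let $j'$ be uniform on $f(A')\setminus f(A)$. Then $\mathbb P(j'\ne j)=\mathbb EM/k$. Given $(A,I)$, the item $j'$ is uniform on $f(A')$, so the pair $(A',j')$ is independent of $I$. Hence
$$\begin{aligned}\mathbb P\big(I\cap\partial_jf(A')\ne\emptyset\big)&\le\mathbb E\min\{1,\varepsilon|\partial_{j'}f(A')|\}+\frac{\mathbb EM}k\\&\le\varepsilon\,\mathbb E|\partial_jf(A')|+\frac{2\,\mathbb EM}k=O(k^{-1/2}).\end{aligned}$$

*The limit.* By (17) and these estimates, $\mathbb E[Xg(X,X')]-\lambda\,\mathbb Eg(X+1,X')\to0$ for every bounded $g$. The laws of $(X,X')$ are tight, so along a further subsequence they converge to a law $\mu$. Taking $g$ to be the indicator of a point gives
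$$i\,\mu(i,i')=\lambda\,\mu(i-1,i')\qquad(i\ge1,\ i'\ge0).$$
Under $\mu$, the first coordinate is therefore Poisson$(\lambda)$ and independent of the second. The second is Poisson$(\lambda)$ as a limit of binomials. Fatou's lemma and (16) finish the proof. ∎

We now prove the theorem. Choose $\lambda$ with $\omega(2\lambda)\ge\omega(\delta)-\eta/3$. By Lemma 2, for all large $k$ and then all large $n$, every admissible $f$ satisfies $2\,\mathbb EM\ge\omega(\delta)-2\eta/3$.

For $|B|\ge k$ let $x^B=(k/|B|)\mathbf 1_B\in\Delta_{n,k}$ and $f(B)=S(x^B)$. Define $f$ arbitrarily on smaller sets. For almost every seed this map is admissible, so the bound also holds on average over the seed.

Keep $k$ fixed and let $n\to\infty$. By the law of large numbers, in probability,
$$\|x^A-x^{A'}\|_1=2k\Big(1-\frac{|A\cap A'|}{\max\{|A|,|A'|\}}\Big)\to2\lambda<\delta,\qquad V(x^A)=k\Big(1-\frac k{|A|}\Big)\to k,$$
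and likewise for $A'$. So, for large $n$, the pair $(x^A,x^{A'})$ is defined and meets the constraints of the theorem outside an event of probability $\eta/(6k)$. That event contributes at most $\eta/3$ to $2\,\mathbb EM$. Hence some pair that meets the constraints has disagreement at least $\omega(\delta)-\eta$. ∎

### A.8 Proofs of the corollaries

*Corollary 1.* Apply Theorem 3(i) conditionally on $(\hat x,\hat y)$. Use $Q\le\delta$ and the concavity of the square root, and divide by $2k$.

*Corollary 2.* Append $k$ dummy coordinates of the form $(1,\dots,1,\phi,0,\dots,0)$, with $\phi\in[0,1]$, that bring the total to $k$. Apply $S$ and delete the dummies. The marginals are exact. At most one dummy is fractional, so the size is as claimed.

Let $\delta'=|\sum_ax_a-\sum_ay_a|\le\delta$. Padding raises the distance to $\delta+\delta'$. It raises $Q$ by at most $\frac12$, because at most two dummies differ by a fractional amount. By exactness, the dummies account for at least $\delta'$ of the disagreement. Parts (i) and (iii) of Theorem 3 therefore bound the rest by $\delta+\sqrt{2\delta/\pi}+C\le\omega(\delta)+C$ and by $5.44\,\delta+4.44\,\delta'\le10\,\delta$.

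*Corollary 3.* The lower bound is Theorem 4 with $k\ge2V_0$ and $\eta\to0$. The upper bound follows from Theorem 3(i) and (ii), since $\omega$ is increasing and $\omega(\delta)=\delta+\sqrt{2\delta/\pi}+O(1)$. ∎
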